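# NECESSARY AND SUFFICIENT CONDITIONS IN THE LAWS OF LARGE NUMBERS FOR OCCUPATION TIMES OF ANNEALING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study irreducible, possibly nonreversible annealing processes on a finite set, in discrete or continuous time, with temperature tending to zero. For nonincreasing schedules, the fraction of time spent in the ground states tends to one almost surely if and only if Hajek's condition holds. For the same schedules we give necessary and sufficient conditions for the weak and strong laws for the occupation time of each state, including states whose limiting frequency is zero. For nonmonotone schedules satisfying the derivative bound of Chow and Hsieh, we give a necessary and sufficient series test for their strong law on the ground states.

*Subject Classification:* Primary 60J27; Secondary 60J10, 60F15.

*Key Words:* Simulated annealing, occupation times, strong law, integral test.

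## 1. Introduction

A single run of simulated annealing shows how long the process stays in each state. We determine when these times are asymptotic to their equilibrium values.

Let $S$ be a finite set with at least two points. Let $\lambda(t)=\exp(-1/T(t))\in(0,1]$ be right-continuous and tend to $0$, where $T(t)$ is the temperature. The process $X(t)$ has an arbitrary initial law and transition rates [in discrete time, transition probabilities]

$$q_t(x,y)=p(x,y)\lambda(t)^{V(x,y)},\qquad x\ne y. \tag{1.1}$$

Here $0\le V<\infty$, and $p\geq 0$ is irreducible. In discrete time we require $\sum_{y\ne x}p(x,y)\le1$, and we read $\int_s^t$ as $\sum_{s\le u<t}$ and $f'(t)$ as $f(t+1)-f(t)$. The occupation time of $i$ is $\gamma_i(t)=\int_0^t1_{\{X(u)=i\}}du$.

If $\lambda$ is frozen at $\ell$, the invariant law satisfies $\pi_\ell(x)\sim\beta_x\ell^{W(x)}$ as $\ell\to0$, with $\beta_x>0$ and $\min W=0$. The ground states form the set $\underline S=\{W=0\}$, and $\sum_{g\in\underline S}\beta_g=1$. For $x\ne y$ put

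$$H(x,y)=\min\ \max_k\,[W(x_k)+V(x_k,x_{k+1})],$$

where the minimum is over paths from $x$ to $y$ with all $p(x_k,x_{k+1})>0$. Define

$$d_H=\max_{x\notin\underline S}\min_{g\in\underline S}[H(x,g)-W(x)],\qquad D=\max_{g\ne g'\in\underline S}H(g,g'),\qquad d_V=\max(d_H,D).$$

An empty maximum is $0$. In the classical weakly reversible case, where $V(x,y)=(U(y)-U(x))^+$, one has $W=U-\min U$, and $d_H,d_V$ are the usual depth constants; see [3, 4, 5, 11]. We use three conditions on the schedule.

(M) $\quad\lambda$ is nonincreasing.

(A.1; $E$) $\quad\int_0^\infty\lambda(t)^Edt=\infty$.

(A.2; $E$) $\quad\lambda'(t)=o(\lambda(t)^{E+1})$.

In the classical case under (M), Hajek [11] showed that $\mathbf P(X(t)\in\underline S)\to1$ exactly when (A.1; $d_H$) holds. Gantert [10] obtained laws of large numbers from Dobrushin's coefficients. Chow and Hsieh [6, Theorem 2] proved the two almost sure limits

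$$\Gamma(t)/t\to0,\qquad\text{where }\Gamma=\sum_{x\notin\underline S}\gamma_x, \tag{1.2}$$

$$\gamma_g(t)/t\to\beta_g\qquad\text{for all }g\in\underline S. \tag{1.3}$$

For (1.2) they assume (A.1; $d_H$), (A.2; $d_H$) and the integrability of some power of $\lambda$. For (1.3) they assume (A.1; $d_V$), (A.2; $d_V$) and two-sided power bounds, including $\lambda(t)^{d_V}\ge t^{-v}$ for some $v<1$.

Later, Miclo [14] studied renormalized occupation times, and Hannig, Chong and Kulkarni [12] studied pathwise rates for relative frequencies. Benaïm, Bravo and Faure [1] recently derived almost sure convergence and rates for the occupation measure from spectral gap estimates. The case $V\equiv1$ has its own literature [2, 7, 8]. There Bouguet and Cloez [2], who also allow perturbed rates, prove (1.3) for decreasing schedules with $\sum t^{-2}\lambda(t)^{-1}<\infty$. They note that this leaves $\lambda(t)=(\log t)/t$ undecided.

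Our first two theorems require no regularity of the schedule beyond (M).

**Theorem 1.** *Assume* (M). *Then the following are equivalent:* (a) (A.1; $d_H$) *holds;* (b) (1.2) *holds almost surely;* (c) (1.2) *holds in probability.*

This settles the case of a state $i$ with $\underline S=\{i\}$. For every other state $i$, put

$$D_i=\max_{g\in\underline S\setminus\{i\}}H(i,g),\qquad m_i(t)=\int_0^t\lambda(u)^{W(i)}du,\qquad n_i(t)=m_i(t)\lambda(t)^{D_i-W(i)}.$$

**Theorem 2.** *Assume* (M), *and let $i\in S$ with $\underline S\ne\{i\}$.*

(i) *$\gamma_i(t)/m_i(t)\to\beta_i$ in probability if and only if* (A.1; $d_H$) *holds and $n_i(t)\to\infty$.*

(ii) *$\gamma_i(t)/m_i(t)\to\beta_i$ almost surely if and only if* (A.1; $d_H$) *holds, $m_i(\infty)=\infty$, and*

$$\int_1^\infty e^{-\varepsilon n_i(t)}\,\frac{m_i'(t)}{m_i(t)}\,dt<\infty\qquad\text{for every }\varepsilon>0. \tag{1.4}$$

For a ground state, $m_i(t)=t$ and $D_i=D$. Thus, under (M), the strong law (1.3) is equivalent to (A.1; $d_H$) together with

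$$\int_1^\infty \exp\{-\varepsilon t\lambda(t)^D\}\,\frac{dt}{t}<\infty\qquad\text{for every }\varepsilon>0. \tag{1.5}$$

The schedules in [6] need not be monotone, and our last theorem covers them. Let $I_k=[2^k,2^{k+1})$. For $0<\varepsilon<1$ define the quantile

$$\lambda_k(\varepsilon)=\min\{\ell:\ |\{t\in I_k:\lambda(t)\le\ell\}|\ge\varepsilon2^k\},$$

where $|\cdot|$ is Lebesgue [counting] measure.

**Theorem 3.** (i) *Assume* (A.2; $d_H$). *Then* (1.2) *holds almost surely.*

(ii) *Assume* (A.2; $d_V$). *Then* (1.3) *holds almost surely if and only if*

$$\sum_k\exp\{-\varepsilon2^k\lambda_k(\varepsilon)^D\}<\infty\qquad\text{for every }\varepsilon\in(0,1). \tag{1.6}$$

The bound $\lambda(t)^{d_V}\ge t^{-v}$ with $v<1$ implies (1.6), so Theorem 3 contains both parts of [6, Theorem 2]. Sections 2, 3 and 4 contain the proofs of the three theorems. We first make some remarks.

**Remark 1.** Let $T(t)=c/\log(t+e)$ and $\underline S\ne\{i\}$. By Theorem 2, the strong law at $i$ holds exactly when $c\ge d_H$ and either $c>D_i$ or $c=D_i=W(i)$. In particular, (1.3) holds at the critical value $c=d_V$ when $d_H>D$.

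**Remark 2.** Suppose $D_i>W(i)$, $D_i\ge d_H$, and $\lambda$ is nonincreasing with $\lambda(t)^{D_i}=(\log\log t)^\nu/t$ for large $t$. Then $n_i(t)\asymp(\log\log t)^\nu$. The weak law at $i$ holds exactly for $\nu>0$, and the strong law exactly for $\nu>1$. For $V\equiv1$, the schedule $(\log t)/t$ satisfies (1.5) and so obeys the strong law.

**Remark 3.** Theorem 1 fails without (M). In continuous time take $S=\{0,1\}$, $q_t(0,1)=\lambda^2$ and $q_t(1,0)=\lambda$, so that $d_H=1$. At stage $k$, hold $\lambda=1/k$ until a time $s_k\ge1$ at which state $1$ has probability at least $1/(2k+2)$, whatever the state at the start of the stage. Then hold $\lambda=1/(ks_k)$ for a time $ks_k$. Condition (A.1; $1$) holds, but the conditional Borel–Cantelli lemma gives $\limsup\Gamma(t)/t=1$ almost surely.

**Remark 4.** The form of (1.4) recalls Prokhorov's criterion for independent variables [15]. Poisson equations, exponential martingales and Doob transforms are standard tools, and $L^p$ norms of the density were used for annealing in [13]. The point here is to solve the Poisson equation for one pair of states at a time, so that the size of the solution does not depend on deeper wells elsewhere. We have not been able to consult [14], and we claim no novelty for sufficiency under logarithmic schedules above the critical constant.

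## 2. Proof of Theorem 1

We begin with estimates used in all three proofs. Let $L_\ell f(x)=\sum_{y\ne x}p(x,y)\ell^{V(x,y)}(f(y)-f(x))$. A time subscript $t$ means $\ell=\lambda(t)$, and subscripts are dropped when no confusion can arise. The constants $C,\eta>0$ depend only on $p$ and $V$ and may change from line to line.

For the frozen chain, write $\tau_K$ for the first time $\geq0$ in $K$. We use the following consequence of the tree and forest formulas [9, Chapter 6, §3], [3].

**(F)** *For an irreducible chain on $S$, each of $\pi(x)$, $\mathbf P_z(\tau_x<\tau_y)$ and $R_K(z)=\mathbf E_z\tau_K$ is a quotient of two polynomials in the off-diagonal rates. The polynomials have nonnegative coefficients and depend only on $S$ and the states involved.*

Let $\mathcal Q$ consist of $0$ and all quotients of finite sums $\sum c_k\ell^{a_k}$ with $c_k>0$. The quantities in (F) belong to $\mathcal Q$. Every nonzero $f\in\mathcal Q$ is asymptotic to some $c\ell^b$ as $\ell\to0$, and

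$$|\ell f'(\ell)/f(\ell)-b|=O(\ell^{\eta})\qquad\text{on }(0,1] \tag{2.1}$$

for some $\eta>0$. Integrating, with the cases $b=0$ and $b\neq0$ taken separately, gives

$$f\in\mathcal Q,\quad f=O(\ell^{-E}),\quad E\ge0\quad\Longrightarrow\quad\int_\ell^1|f'|=O(\ell^{-E}). \tag{2.2}$$

The next lemma is a familiar capacity estimate. We include a proof because reversibility is not assumed.

**Lemma 2.1.** *Let $x\ne y$ and $\phi(z)=\mathbf P_z(\tau_x<\tau_y)$. Then*

$$L\phi=c_{xy}\Big(\frac{1_y}{\pi(y)}-\frac{1_x}{\pi(x)}\Big),\qquad c_{xy}=c_{yx}\in\mathcal Q,\qquad c_{xy}\asymp\ell^{H(x,y)}. \tag{2.3}$$

*In particular, $H$ is symmetric.*

*Proof.* The function $L\phi$ vanishes off $\{x,y\}$ and has $\pi$-mean zero. This gives the identity. Writing $j(z,z')=\pi(z)p(z,z')\ell^{V(z,z')}$ for $z\ne z'$, we have $c_{xy}=\sum_zj(x,z)\mathbf P_z(\tau_y<\tau_x)\in\mathcal Q$. Replacing $\phi$ by $1-\phi$ shows that $c_{xy}=c_{yx}$.

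By stationarity,

$$c_{xy}=-\sum_z\pi(z)\phi(z)L\phi(z)=\tfrac12\sum_{z,z'}j(z,z')(\phi(z)-\phi(z'))^2.$$

On an optimal self-avoiding path from $x$ to $y$, the function $\phi$ changes by at least $1/|S|$ along some edge. Hence $c_{xy}\ge C^{-1}\ell^{H(x,y)}$.

Let $A$ consist of $x$ and the states reachable from $x$ by edges with $W(z)+V(z,z')<H(x,y)$. Then $y\notin A$. Since inflow equals outflow at each state,

$$c_{xy}=-\sum_{z\in A}\pi(z)L\phi(z)=\sum_{z\notin A,\,z'\in A}j(z,z')\phi(z')-\sum_{z\in A,\,z'\notin A}j(z,z')\phi(z').$$

This is at most the total flow into $A$. That flow equals the flow out of $A$, which is at most $C\ell^{H(x,y)}$. ∎

It follows that $H(x,y)\ge\max(W(x),W(y))$. Concatenating paths gives $H(x,z)\le\max(H(x,y),H(y,z))$ for distinct $x,y,z$. This inequality shows that $D_i=D$ for ground states, and that $H(x,g)-W(x)\le d_V$ whenever $g\in\underline S$ and $x\ne g$.

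Put $h_{xy}=\pi(x)\phi/c_{xy}$ and $r=\pi(x)/\pi(y)$. Then

$$Lh_{xy}=r1_y-1_x,\qquad h_{xy}(y)=0,\qquad 0\le h_{xy}\le C\ell^{W(x)-H(x,y)}. \tag{2.4}$$

For any choice of $y(x)\in K$, the nonnegative function $\sum_{x\notin K}h_{x,y(x)}$ solves $Lf=-1$ off $K$. It therefore dominates $R_K$. Hence

$$R_{\underline S}\le C\ell^{-d_H},\qquad R_{\{g\}}\le C\ell^{-d_V}\quad(g\in\underline S). \tag{2.5}$$

Now let $f_t(z)$ be deterministic, right-continuous and of locally bounded variation in $t$. Write $\operatorname{var}(f;s,t)$ for the sum over $z$ of its variations on $[s,t]$. In both time settings, Dynkin's formula reads

$$f_t(X(t))-f_s(X(s))=\int_s^tL_uf_u(X(u))\,du+\sum_z\int_{(s,t]}1_{\{X(u)=z\}}\,df_u(z)+\text{martingale}. \tag{2.6}$$

If $F$ is such a function and is bounded away from $0$, then

$$F_t(X(t))\exp\Big\{-\int_s^t\frac{L_uF_u}{F_u}(X(u))\,du-\operatorname{var}(\log F;s,t)\Big\} \tag{2.7}$$

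is a supermartingale. Indeed, $F_t(z)e^{-\operatorname{var}(\log F;s,t)}$ is nonincreasing in $t$ for each $z$. The claim follows from (2.6) and the product rule in continuous time, and from $1+\xi\le e^\xi$ in discrete time.

**Lemma 2.2.** *Let $x\ne y$, let $\psi:[s,t]\to[0,1]$ be right-continuous, and put $f=\psi h_{xy}$. Suppose that $f\le B$, $\operatorname{var}(f;s,t)\le v$ and $\int_s^t\psi r\,du\le M$. Then for $0<\delta\le1/2$,*

$$\mathbf P\Big(\sup_{s\le t'\le t}\Big|\int_s^{t'}\psi\,d\gamma_x-\int_s^{t'}\psi r\,d\gamma_y\Big|>3\delta M+2v\Big)\le4e^{-\delta^2M/B}.$$

*Proof.* Call the two integrals $Y$ and $A$, so that $A\le M$. Put $\theta=\delta/B$.

For $F=1+\theta f$, (2.4) gives $-LF/F\ge\theta\psi\,(1_x/(1+\delta)-r1_y)$. The supermartingale (2.7) starts at a value at most $3/2$ and dominates $\exp\{\theta[Y/(1+\delta)-A-v]\}$. By the maximal inequality, outside an event of probability at most $\frac32e^{-\theta\delta M}$ we have, for all $t'$,

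$$Y\le(1+\delta)(A+v+\delta M)\le A+3\delta M+2v.$$

For $F=1-\theta f$, the supermartingale starts at a value at most $1$ and dominates $\frac12\exp\{\theta[A-Y/(1-\delta)-2v]\}$. Outside an event of probability at most $2e^{-\theta\delta M}$ we get

$$Y\ge(1-\delta)(A-2v-\delta M)\ge A-2\delta M-2v.\qquad∎$$

**Lemma 2.3.** *Assume* (M). *Let $x\ne y$ and $b=H(x,y)-W(y)>0$.*

(i) *If $\int_0^\infty\lambda^b<\infty$, then $\mathbf P(X\text{ visits }x\text{ after time }s\mid X(s)=y)\to0$ as $s\to\infty$.*

(ii) *For all sufficiently large $s$ and all $t\ge s$,*

$$\mathbf P(X\ne x\text{ on }[s,t]\mid X(s)=y)\ge\tfrac12\exp\Big(-C\int_s^t\lambda^b\Big).$$

*Proof.* By (2.2), $\omega(s)=\operatorname{var}(\phi;s,\infty)\to0$. By (2.3), $L\phi\le C_0\lambda^b1_y$ for a constant $C_0$. Let $\tau$ be the first visit to $x$ after $s$. For $s\le s'\le\infty$, let $\sigma(s')$ be the first time $\ge s'$ at $y$. Stopping (2.6) at $\tau\wedge\sigma(s')\wedge n$ and letting $n\to\infty$ gives

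$$\mathbf P(\tau<\sigma(s')\mid X(s)=y)\le\omega(s)+C_0\int_s^{s'}\lambda^b. \tag{2.8}$$

The choice $s'=\infty$ proves (i).

For (ii), take $s$ so large that $\omega(s)\le1/4$ and $C_0\lambda(s)^b\le1/8$. Choose $s=s_0<\dots<s_k=t$ with

$$C_0\int_{s_l}^{s_{l+1}}\lambda^b\le\tfrac14,\qquad k\le1+8C_0\int_s^t\lambda^b.$$

If $\sigma(s_l)\ge s_{l+1}$, then $\sigma(s_{l+1})=\sigma(s_l)$. Otherwise apply (2.8) at the stopping time $\sigma(s_l)$. In either case the conditional probability of $\{\tau\ge\sigma(s_{l+1})\}$ given $\{\tau\ge\sigma(s_l)\}$ is at least $1/2$. So $x$ is avoided on $[s,t]$ with probability at least $2^{-k}$. ∎

If $\underline S=S$, Theorem 1 is trivial. For the rest of this section assume $\underline S\ne S$, and put $a=\min_{x\notin\underline S}W(x)>0$.

**Lemma 2.4.** *Assume* (M). *For $g\in\underline S$ and all $t\ge s$,*

$$\mathbf P(X(t)\notin\underline S\mid X(s)=g)\le C\lambda(s)^\eta.$$

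*Proof.* We may assume $\Lambda=\log(1/\lambda(s))>0$. Put $\alpha_0=a/(2\max W)$. For $\ell\le\lambda(s)$ and a probability vector $\mu$, define

$$\alpha=\alpha(\ell)=\frac{\alpha_0\Lambda}{\log(1/\ell)},\qquad\Phi(\mu,\ell)=\sum_x\mu(x)^{1+\alpha}\pi_\ell(x)^{-\alpha}.$$

By Jensen's inequality, $\Phi\ge1$, and a Markov kernel preserving $\pi_\ell$ does not increase $\Phi(\cdot,\ell)$.

Write $\pi_\ell(x)=\ell^{W(x)}e^{k_x(\ell)}$. By (2.1), $k_x$ is bounded and of bounded variation. The $x$-th term of $\Phi$ is

$$\Phi_x=\mu(x)^{1+\alpha}\exp\{\alpha_0\Lambda W(x)-\alpha k_x\}\le C\mu(x)e^{a\Lambda/2}.$$

Since $\xi\log^+(1/\xi)$ is bounded, taking $\xi=\mu(x)e^{a\Lambda/2}$ gives $\Phi_x\log(1/\mu(x))\le(a\Lambda/2)\Phi_x+C$. Therefore, uniformly in $\mu$,

$$|\partial_\ell\log\Phi|\le(a\Lambda/2+C)\,\alpha'(\ell)+\sum_x|(\alpha k_x)'(\ell)|.$$

The integral of the right side over $(0,\lambda(s)]$ is at most $\alpha_0a\Lambda/2+C$.

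Let $\mu_t$ be the law of $X(t)$ given $X(s)=g$. Initially $\Phi=\pi_s(g)^{-\alpha_0}\le C$. For a step schedule, which includes the discrete time case, $\Phi$ can increase only when $\lambda$ drops. Hence $\Phi(\mu_t,\lambda(t))\le Ce^{\alpha_0a\Lambda/2}$. For $x\notin\underline S$ this yields

$$\mu_t(x)^2\le\mu_t(x)^{1+\alpha}\le Ce^{-\alpha_0a\Lambda/2}=C\lambda(s)^{\alpha_0a/2}.$$

A general nonincreasing schedule is an $L^1[s,t]$ limit of nonincreasing step schedules with the same value at $s$. The transition probabilities converge, so the bound persists. ∎

We now prove the theorem. Write $d=d_H$. Clearly (b) implies (c).

*(c) implies (a).* Suppose $\int\lambda^d<\infty$, so that $d>0$. Choose $y\notin\underline S$ with $H(y,g)-W(y)\ge d$ for all $g\in\underline S$. By irreducibility, $\mathbf P(X(s)=y)>0$ for arbitrarily large $s$. Lemma 2.3(i) shows that with positive probability $X$ eventually avoids $\underline S$. On that event $\Gamma(t)/t\to1$, so (c) fails.

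*(a) implies (b).* By (2.2) and (2.5), the function $\lambda^dR_{\underline S}$ is bounded and has bounded variation in time. Let $\sigma$ be the first time $\ge s$ in $\underline S$. Formula (2.6) gives $\mathbf E\int_s^\sigma\lambda^d\le C$, so $\sigma<\infty$ almost surely. Applying Lemma 2.4 at $\sigma$ and then letting $s\to\infty$, we recover Hajek's conclusion

$$\mathbf P(X(t)\in\underline S)\to1. \tag{2.9}$$

It suffices to show that $\Gamma(2^n)=o(2^n)$ almost surely. Call $n$ *warm* if $\lambda(2^n)^d\ge2^{-n/2}$, and *cold* otherwise.

For $x\notin\underline S$ choose $g\in\underline S$ with $H(x,g)-W(x)\le d$. For warm $n$, apply Lemma 2.2 to $(x,g)$ on $[0,2^n]$, with $\psi=1$, $B=v=C2^{n/2}$ and $M=C2^n$. The resulting probabilities are summable for each $\delta$, and $r_t\to0$. Hence $\Gamma(2^n)=o(2^n)$ almost surely along the warm indices.

Suppose there are infinitely many cold indices, and list the corresponding times $2^n$ as $t_1<t_2<\cdots$. Then $d>0$ and $\sum_k\lambda(t_k)^\eta<\infty$. Lemma 2.4 gives

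$$\sum_k\mathbf P\big(X(t_k)\in\underline S,\ X(t_{k+1})\notin\underline S\big)<\infty,\qquad\sum_k\mathbf E\Big[1_{\{X(t_k)\in\underline S\}}\frac{\Gamma(t_{k+1})-\Gamma(t_k)}{t_{k+1}}\Big]<\infty.$$

By (2.9), almost surely $X(t_k)\in\underline S$ infinitely often. By the first series, this then holds for all large $k$. By the second, $\Gamma(t_{k+1})-\Gamma(t_k)=o(t_{k+1})$. Since $t_{k+1}\ge2t_k$, summation gives $\Gamma(t_k)=o(t_k)$. ∎

## 3. Proof of Theorem 2

Write $w=W(i)$ and $m=m_i$. We prove both parts together. An error term $o(\cdot)$ is understood in probability for part (i) and almost surely for part (ii).

*Step 1. Both (A.1; $d_H$) and $m(\infty)=\infty$ are necessary.* By irreducibility, $\gamma_i(\infty)$ exceeds any given constant with positive probability. So it cannot almost surely equal a finite constant $\beta_im(\infty)$, and the weak law forces $m(\infty)=\infty$.

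Suppose (A.1; $d_H$) fails. Take $y\notin\underline S$ with $H(y,g)\ge W(y)+d_H$ for all $g\in\underline S$, and fix $g\in\underline S\setminus\{i\}$. If $i\ne y$, then $\max(H(y,i),H(i,g))\ge W(y)+d_H$. So, whether or not $i=y$, some $z\in\{y,g\}\setminus\{i\}$ satisfies $H(i,z)-W(z)\ge d_H$. By Lemma 2.3(i), $\gamma_i$ is bounded with positive probability, and the weak law fails.

Both conditions are also implied by the conditions stated in (i) and in (ii). We assume them from now on.

*Step 2. A discrete form of the tests.* Let $t_k$ be the first time at which $m\ge2^k$, so that $2^k\le m(t_k)\le2^k+1$. For $E\ge w$ put

$$N_k(E)=2^k\lambda(t_k)^{E-w}.$$

Call $E$ *admissible* if $N_k(E)\to\infty$ in part (i), or if $\sum_ke^{-\varepsilon N_k(E)}<\infty$ for all $\varepsilon>0$ in part (ii). The exponent $w$ is admissible. If $E$ is admissible, so is every exponent in $[w,E]$.

For $t_k\le t<t_{k+1}$ we have

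$$\tfrac12N_{k+1}(D_i)\le n_i(t)\le2N_k(D_i).$$

Also $\frac14\le\int_{t_k}^{t_{k+1}}m'/m\le2$ for $k\ge1$. Hence the remaining condition in each part says exactly that $D_i$ is admissible. Let

$$K=\{g\in\underline S:\ g=i\ \text{ or }\ H(i,g)\text{ is admissible}\}.$$

We must show that $\gamma_i/m\to\beta_i$ if and only if $K=\underline S$.

*Step 3. Sufficiency.* Put $A_g(t)=\int_0^t\lambda^wd\gamma_g$. For each $\varepsilon>0$, Theorem 1 gives an almost surely finite $Z$ with $\Gamma(t)\le\varepsilon t+Z$ for all $t$. The superlevel sets of $\lambda^w$ are initial intervals. Integrating over the levels gives $\int_0^t\lambda^wd\Gamma\le\varepsilon m(t)+Z$. Therefore

$$\sum_{g\in\underline S}A_g(t)=m(t)+o(m(t)). \tag{3.1}$$

Let $g\in K\setminus\{i\}$. Apply Lemma 2.2 to $(i,g)$ on $[0,t_k]$ with $\psi=1$. By (2.2) and (2.4) we may take

$$M=C2^k,\qquad B=v=C2^k/N_k(H(i,g)).$$

Then $v=o(2^k)$, and the exceptional probability is at most $4\exp\{-\delta^2N_k(H(i,g))\}$. Moreover $r_t=(\beta_i/\beta_g+o(1))\lambda(t)^w$. Using the Borel–Cantelli lemma in part (ii), we obtain

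$$A_g(t)=\frac{\beta_g}{\beta_i}\,\gamma_i(t)+o(m(t))\qquad(g\in K). \tag{3.2}$$

For $g=i$ this is trivial, since then $w=0$. If $K=\underline S$, summing (3.2) and using (3.1) gives $\gamma_i/m\to\beta_i$.

*Step 4. Necessity.* Suppose that $\gamma_i/m\to\beta_i$ but $K'=\underline S\setminus K$ is nonempty. Then $E=\min_{g\in K'}H(i,g)$ is not admissible. In particular $E>w\ge0$. By (3.1) and (3.2),

$$\frac1{m(t)}\sum_{g\in K'}A_g(t)\to\sum_{g\in K'}\beta_g>0.$$

Let $\sigma_k$ be the first time $\ge t_k$ in $K'$. It follows that $\sigma_k<t_{k+1}$ with probability tending to $1$ in part (i), and almost surely for all large $k$ in part (ii).

Fix $\delta\in(0,1)$. On $\{\sigma_k<t_{k+1}\}$, let $\rho_k$ be the first time at which $m\ge m(\sigma_k)+\delta2^k$. Then $\rho_k\le t_{k+2}$, and for large $k$,

$$\int_{\sigma_k}^{\rho_k}\lambda^E\le\lambda(t_k)^{E-w}(\delta2^k+1)\le2\delta N_k(E).$$

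Let $G_k$ be the event that $\sigma_k<t_{k+1}$ and $X\ne i$ on $[\sigma_k,\rho_k]$. Let $\mathcal G_k$ be the $\sigma$-field of the past at time $\sigma_k\wedge t_{k+1}$. Lemma 2.3(ii) and the strong Markov property give, for large $k$,

$$\mathbf P(G_k\mid\mathcal G_k)\ge\tfrac12e^{-C\delta N_k(E)}1_{\{\sigma_k<t_{k+1}\}}. \tag{3.3}$$

On $G_k$ the function $\gamma_i$ is constant over an interval on which $m$ grows by at least $\delta2^k$. Hence, on $G_k$,

$$\sup_{t\le t_{k+2}}|\gamma_i(t)-\beta_im(t)|\ge\beta_i\delta2^{k-1}. \tag{3.4}$$

But the assumed law makes this supremum $o(2^k)$. In part (i) this follows from the monotonicity of $\gamma_i$ and $m$, by using a finite grid of values of $m/2^k$.

In part (i), $N_k(E)$ is bounded along a subsequence. So (3.3) gives $\limsup\mathbf P(G_k)>0$, a contradiction.

In part (ii), choose $\delta$ so small that $\sum_ke^{-C\delta N_k(E)}=\infty$. The series diverges along the even or along the odd indices, and $G_k\in\mathcal G_{k+2}$. By Lévy's conditional Borel–Cantelli lemma, almost surely $G_k$ occurs infinitely often. Again (3.4) gives a contradiction. ∎

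## 4. Proof of Theorem 3

Under (A.2; $E$) we have $(\log\lambda)'=o(\lambda^E)$ and $\lambda(t)^{-E}=o(t)$. By (2.1), every $f\in\mathcal Q$, regarded as a function of time, satisfies

$$|f_t'|\le o(\lambda(t)^E)\,f_t. \tag{4.1}$$

The same holds for $\min(1,B\lambda^b)$ with fixed real $b$, uniformly in $B>0$.

Suppose that $y\in\underline S$, $x\neq y$ and $h_{xy}\le C\ell^{-b}$ with $0\le b\le E$. On $I_k$ take $\psi=\min(1,B_k\lambda^b)$. Then $\psi h_{xy}\le CB_k$, and by (4.1) its variation over the block is $o(2^k)$. Apply Lemma 2.2 with $M=C2^k$. If $\sum_k\exp(-\delta2^k/B_k)<\infty$ for every $\delta>0$, we obtain

$$\sup_{2^k\le t\le2^{k+1}}\Big|\int_{2^k}^t\psi\,d\gamma_x-\int_{2^k}^t\psi r\,d\gamma_y\Big|=o(2^k)\qquad\text{almost surely}. \tag{4.2}$$

**Part (i).** We may assume $\underline S\ne S$. Let $a$ be as in Section 2, and let $d=d_H$. Use (4.2) with $b=d$ and $B_k=2^{k/2}$, pairing each $x\notin\underline S$ with a ground state $y$ such that $H(x,y)-W(x)\le d$. Since $r_t\to0$, we get $\int_{I_k}\psi\,d\Gamma=o(2^k)$ almost surely. If $d=0$, then $\psi=1$ and we are done.

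Let $d>0$ and put $f=\lambda^{-a}R_{\underline S}$. Off $\underline S$ we have $Lf=-\lambda^{-a}$. On $\underline S$ we have $f=0$ and $0\le Lf\le C$, because $Lf$ has $\pi$-mean zero and $\pi(S\setminus\underline S)\le C\lambda^a$. By (2.5) and (4.1), there is a time $s$ after which $|f'|\le\frac12\lambda^{-a}1_{S\setminus\underline S}$. Since $f\ge0$, formula (2.6) gives

$$\mathbf E\int_s^t\lambda^{-a}\,d\Gamma=O(t).$$

In discrete time, first move the last term of the second sum in (2.6) to the left side, which replaces $f_t(X(t))$ by $f_{t-1}(X(t))\geq0$. We may also use the equivalent bound $|f_u-f_{u-1}|\le\frac12\lambda(u)^{-a}1_{S\setminus\underline S}$, valid for large $u$.

At times in $I_k$ where $\psi<1$, we have $\lambda^{-a}\ge2^{ka/(2d)}$. Consequently

$$\sum_k2^{-k}\,\mathbf E\int_{I_k}1_{\{\psi<1\}}\,d\Gamma<\infty.$$

Thus $\int_{I_k}d\Gamma=o(2^k)$ almost surely, which proves (1.2).

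**Part (ii), sufficiency.** Fix $\varepsilon\in(0,1)$. Use (4.2) for distinct $x,y\in\underline S$, with $b=D$ and $B_k=\lambda_k(\varepsilon)^{-D}$. The required summability follows from (1.6), since $\lambda_k(\cdot)$ is nondecreasing. We have $\psi=1$ on $I_k$ except on a set of measure at most $\varepsilon2^k$, and $r_t\to\beta_x/\beta_y$. Summing over blocks gives

$$\limsup_{t\to\infty}\frac1t\Big|\gamma_x(t)-\frac{\beta_x}{\beta_y}\gamma_y(t)\Big|\le C\varepsilon\qquad\text{almost surely}.$$

Let $\varepsilon\to0$ and use part (i) to obtain (1.3).

**Part (ii), necessity.** Suppose the series in (1.6) diverges for some $\varepsilon$. Then $D>0$. Choose $x,y\in\underline S$ with $H(x,y)=D$, and let $\phi$ be as in Lemma 2.1. For large $k$ put $\theta_k=\lambda_k(\varepsilon)^D$, and on the closure of $I_k$ define

$$\kappa_t=\min(1,\theta_k\lambda(t)^{-D}),\qquad F_t=1+\kappa_t\phi_t.$$

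By (2.3) and (4.1),

$$1\le F\le2,\qquad|LF|+|F'|\le C\kappa\lambda^D\le C\theta_k. \tag{4.3}$$

Let $\delta$ be a negative power of $2$, to be chosen below. Divide $I_k$ into intervals of length $\delta2^k$. On one of them, call it $J_k$, we have $\kappa=1$ on a set of measure at least $\varepsilon|J_k|$.

We change the law on $J_k$ so as to favor $x$. Put $\hat F=F$ in continuous time and $\hat F=F+LF$ in discrete time; in both cases $1\le\hat F\le2$. Let $\tilde{\mathbf P}$ be the law, from an arbitrary state at the start of $J_k$, of the process with

$$\tilde q_t(z,z')=q_t(z,z')F_t(z')/\hat F_t(z).$$

For $J_k=[s,t)$, its density with respect to the original law is

$$\frac{F_t(X(t))}{F_s(X(s))}\exp\Big\{-\int_s^t\frac{F'+LF}{F}(X(u))\,du\Big\}\qquad\Big[\text{or }\prod_{u=s}^{t-1}\frac{F_u(X(u+1))}{\hat F_u(X(u))}\Big].$$

By (4.3), after telescoping the product in discrete time,

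$$d\tilde{\mathbf P}/d\mathbf P\le2\exp(C_1\delta2^k\theta_k), \tag{4.4}$$

where $C_1$ does not depend on $k$ or $\delta$. Fix $\delta$ with $C_1\delta\le\varepsilon$.

The new generator is $\tilde Lf=[L(Ff)-fLF]/\hat F$. In particular $\tilde L(\phi/F)=L\phi/(F\hat F)$. Integrate this identity against the invariant law $\tilde\pi$ of the frozen generator $\tilde L$, and use (2.3). For large $k$ we get

$$\frac{\tilde\pi(x)}{\tilde\pi(y)}=r\,\frac{F(x)\hat F(x)}{F(y)\hat F(y)}\ge r(1+\kappa). \tag{4.5}$$

Here we used $F(x)=1+\kappa$, $F(y)=1$ and $\hat F(x)-\hat F(y)\ge\kappa(1-C\lambda^D)\ge0$.

The nonzero rates $\tilde q$ lie within a factor $2$ of $q$. Their logarithmic time derivatives are $o(\lambda^{d_V})$, by (4.1) and because each $|L\phi(z)|$ is a bounded member of $\mathcal Q$. Hence (F) and (2.5) show that $\tilde\pi(y)\ge C^{-1}$, and that for $g\in\{x,y\}$ the function $f=\tilde\pi(g)\tilde R_{\{g\}}$ satisfies

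$$f\le C\lambda^{-d_V}=o(2^k),\qquad f'=o(1).$$

Also $\tilde Lf=1_g-\tilde\pi(g)$. This is clear off $g$, and at $g$ it follows because $\tilde Lf$ has $\tilde\pi$-mean zero. By (2.6), uniformly in the starting state,

$$\tilde{\mathbf E}\int_{J_k}d\gamma_g=\int_{J_k}\tilde\pi_u(g)\,du+o(2^k).$$

Let $Y_k=\int_{J_k}d\gamma_x-(\beta_x/\beta_y)\int_{J_k}d\gamma_y$. By (4.5) and $r_t\to\beta_x/\beta_y$, there is $c>0$ such that for large $k$,

$$\tilde{\mathbf E}Y_k\ge\int_{J_k}r\kappa\,\tilde\pi(y)\,du-o(2^k)\ge2c|J_k|.$$

Since $Y_k\le|J_k|$, it follows that $\tilde{\mathbf P}(Y_k\ge c|J_k|)\ge c$. By (4.4), whatever the past at the start of $J_k$,

$$\mathbf P\big(Y_k\ge c\delta2^k\mid\text{past}\big)\ge\tfrac c2\exp\{-\varepsilon2^k\lambda_k(\varepsilon)^D\}.$$

These lower bounds have infinite sum. By the conditional Borel–Cantelli lemma, almost surely $Y_k\ge c\delta2^k$ infinitely often. But (1.3) would imply $Y_k=o(2^k)$. Hence (1.3) fails. ∎
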